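# The Exact Price of Conflict in Multigroup Adaptive Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential experiments that must serve $m$ groups whose preferred allocations conflict. This happens when enrollment is limited, or when groups care about different arms or outcomes. Potential outcomes are bounded, fixed, and arbitrarily ordered. The benchmark is the Neyman objective (the usual second-moment bound on variance) of the best covariate-dependent design and regression adjustments, chosen in hindsight from finite classes.

We determine how closely an adaptive design can approach this benchmark. For the $\ell_r$ norm of the groups' variances, $1\le r<\infty$, the optimal competitive ratio, in the worst case over the numbers of groups and actions, is exactly
$$\frac{(1+r)^2}{4r}.$$
For the largest variance it is $(\frac14+o(1))\ln m$. With at most $K$ actions per round it is $\Theta(\min\{K,\ln m\})$. The upper bounds are attained by explicit designs with unbiased estimators and a known horizon. The lower bounds hold for all adaptive designs and all estimators, including biased ones.

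## 1 Introduction

Few experiments are run to answer a single question. A clinical trial reports effects in many subgroups, and a platform compares many variants on many metrics. An adaptive design can improve precision by moving samples to where outcomes are noisy, but it must then decide whose precision to improve.

In the design-based setting, where outcomes are fixed and may drift arbitrarily, the case of one estimand is well understood. Dai, Gradu and Harshaw (2023) obtained sublinear Neyman regret for the average treatment effect (ATE). Chen, Ge, Qian and Harshaw (2025) added regression adjustment. Noarov, Fogliato, Bertran and Roth (2025) introduced *multigroup* Neyman regret and showed that one design can be asymptotically efficient on many overlapping groups at once.

That last result depends on a special feature of its model: all groups containing a unit assign it the same loss function. Blum and Lykouris (2020) identified the same condition in multigroup prediction. It fails once the experimenter chooses whom to enroll, or groups care about different arms or outcomes. One must then choose a criterion for trading off the groups, usually an $\ell_r$ norm of their variances. With i.i.d. outcomes the optimal compromise can be learned at no first-order cost (Antos, Grover and Szepesvári, 2010; Aznag, Cummings and Elmachtoub, 2023). See also Li and Simchi-Levi (2026) for vector-valued causal estimands. We know of no design-based counterpart.

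**Our contributions.** We address two questions.

I. When groups conflict and outcomes drift, how close can a design come to the best compromise in hindsight?

II. Could a different design or estimator come closer?

**Contribution I: A ratio independent of the numbers of groups and actions.** Assume bounded outcomes and finite benchmark classes. For each $r\in[1,\infty)$ we give a design whose variances are asymptotically within a factor
$$\rho_r:=\frac{(1+r)^2}{4r}$$
of the hindsight-optimal Neyman objective in $\ell_r$ norm (Theorem 3.1). The case $\rho_1=1$ is a no-regret guarantee. For the root mean square of the variances the factor is $9/8$.

**Contribution II: Guarantees for the worst-served groups.** Under the same assumptions, a second design keeps the largest variance within $(\frac14+o(1))\ln m$ of the minimax benchmark. It also controls the $k$ largest variances for all $k$ simultaneously (Theorem 4.1).

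**Contribution III: Matching lower bounds.** No design and estimator can improve $\rho_r$ or the constant $\frac14$ (Theorem 5.1). The hard instances use as many actions as groups. They can be realized with ordinary group ATEs in a two-arm trial with limited enrollment. Thus, for every $r>1$, drift has a first-order cost that is absent under i.i.d. sampling.

**Relation to online load balancing.** Our designs weight the groups by a potential function and pass the weighted loss to a no-regret learner. This architecture is due to Kesselheim and Singla (2020), who obtain ratios of order $\min\{r,\log m\}$ for general vector costs. The potentials come from Awerbuch et al. (1995) and Aspnes et al. (1997).

Orders of magnitude do not settle our problem, because the gain from adaptive allocation is itself a constant factor. With two actions, a fair coin already has ratio $2$. Lower bounds for linear costs also do not transfer to variances. Our new ingredients are an inequality specific to inverse-probability costs (Claim 2) and instances on which it is tight. These instances combine shrinking sets, as in Azar, Naor and Rom (1995), with the extremal sequences for Hardy's inequality (Hardy, 1920).

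**Organization.** Section 2 gives the model. Sections 3 and 4 present the designs, and Section 5 the lower bounds. All proofs are in Appendices A and B.

## 2 Preliminaries

**Setting.** There is a set $\mathcal G$ of $m$ groups and a known horizon $T$. Round $t$ has a covariate $x_t\in\mathcal X$, which determines a finite set of available actions. Sums over $a$ range over this set. Each action $a$ has a fixed potential outcome $y_{t,G}(a)$ for each group $G$. The estimand of group $G$ is
$$\tau_G=\frac1T\sum_{t=1}^T\sum_a y_{t,G}(a).$$
Signs, memberships and prespecified group weights are absorbed into the outcomes, as in the following examples.

- *Two arms, everyone enrolled.* Take $y_{t,G}(1)=\mathbf 1[x_t\in G]\,y_t(1)$ and $y_{t,G}(0)=-\mathbf 1[x_t\in G]\,y_t(0)$. This is the model of Noarov et al. (2025).
- *Limited enrollment.* Each round offers a pool of candidates, and an action is a pair (candidate, arm). Define outcomes as above for each candidate. Then $\tau_G$ is the ATE among the candidates in $G$, times their average number per round.
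- *Several arms or metrics.* Take $y_{t,G}(a)$ to be a contrast coefficient times the metric that $G$ cares about.

> **Adaptive design protocol.** All covariates and outcomes are fixed in advance and hidden. For $t=1,\dots,T$, the experimenter:
>
> 1. sees $x_t$ and chooses a distribution $p_t$ over the available actions;
> 2. draws $A_t\sim p_t$;
> 3. observes $y_{t,G}(A_t)$ for every $G$.

**Definition 2.1 (Risk).** The risk of an estimator $\hat\tau_G$ is $R_G=T\,\mathbb E[(\hat\tau_G-\tau_G)^2]$. The expectation is over the experimenter's randomization.

Our designs use the augmented inverse-probability weighted (AIPW) estimator
$$\hat\tau_G=\frac1T\sum_{t=1}^T\left[\sum_a\mu_{t,G}(a)+\frac{y_{t,G}(A_t)-\mu_{t,G}(A_t)}{p_t(A_t)}\right],\tag{1}$$
where the predictions $\mu_{t,G}$ are chosen before $A_t$. It is unbiased, so its risk is $T$ times its variance.

**Objective: compete with the best compromise.** Let $\Pi$ be a finite class of nonadaptive designs $\pi(a\mid x)$, and let $\mathcal F$ be a finite class of outcome models $F(x,a)$. The *Neyman objective* of $\pi$ for group $G$ is
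$$V_G(\pi)=\min_{F\in\mathcal F}\frac1T\sum_{t=1}^T\sum_a\frac{(y_{t,G}(a)-F(x_t,a))^2}{\pi(a\mid x_t)}.$$
Each group selects its own model, but all groups share the design. The choice $\mathcal F=\{0\}$ gives the unadjusted objective of Dai et al. (2023) and Noarov et al. (2025).

For a given $F$, this objective exceeds the risk by the design-independent term $\frac1T\sum_t\big(\sum_a(y_{t,G}(a)-F(x_t,a))\big)^2$, which in general is not identifiable. Our ratios are relative to the objective. The lower bounds remain true with the exact risk in its place, but we do not claim this for the upper bounds.

For $v\in\mathbb R^{\mathcal G}$, write $\langle v\rangle=\frac1m\sum_Gv_G$, $\|v\|_r=\langle|v|^r\rangle^{1/r}$ and $\|v\|_\infty=\max_G|v_G|$. Operations on vectors are coordinatewise.

**Definition 2.2 (Competitive ratio).** Let $\mathrm{OPT}_r=\min_{\pi\in\Pi}\|V(\pi)\|_r$. A *problem* specifies $\mathcal X$, the available actions, $\mathcal G$, $\Pi$ and $\mathcal F$. A design, together with its estimators, is *$\rho$-competitive in $\ell_r$* for a problem if
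$$\|R\|_r\le\rho\cdot\mathrm{OPT}_r+o(1)\qquad\text{as }T\to\infty,$$
uniformly over sequences of covariates and of outcomes in $[-\frac12,\frac12]$.

Ratio $1$ corresponds to sublinear Neyman regret.

**Assumption 2.3.** All outcomes and model values lie in $[-\frac12,\frac12]$. Every $\pi\in\Pi$ gives each available action probability at least $\varepsilon>0$. The horizon is large enough that
$$\gamma:=\sqrt{\frac{\ln(3m|\Pi||\mathcal F|)}{\varepsilon^3T}}\le1.$$

The overlap condition does not affect competitive ratios when the number of actions is bounded. Mixing each $\pi$ with the uniform distribution at weight $\delta=T^{-1/5}$ multiplies its objective by at most $(1-\delta)^{-1}$, and still gives $\gamma\to0$.

## 3 Efficient Estimation for $\ell_r$ Criteria

### 3.1 An Adaptive Design with Ratio $(1+r)^2/(4r)$

Our meta-design keeps a running variance estimate $S_{t,G}$ for each group. A *weight rule* turns these estimates into priorities $\omega_{t,G}>0$. The design then shifts probability toward the benchmark designs that would reduce the $\omega^2$-weighted variance to first order.

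> **Algorithm 1: MGBalance**
>
> Initialize $S_{0,G}=0$, $W(\pi)=0$ and $v_G(\pi,F)=1$. For $t=1,\dots,T$:
>
> 1. Get $\omega_t$ from the weight rule, and set $\eta_t=\gamma\varepsilon^3T/\langle\omega_t^2\rangle$.
> 2. Set $q_t(\pi)\propto e^{\eta_tW(\pi)}$ and $p_t=\sum_\pi q_t(\pi)\,\pi(\cdot\mid x_t)$.
> 3. Let $\mu_{t,G}(a)$ be the average of $F(x_t,a)$ over pairs $(\pi,F)$, with weights proportional to $v_G(\pi,F)/\pi(a\mid x_t)$.
> 4. Draw $A_t\sim p_t$, and set
> $$e_{t,G}=y_{t,G}(A_t)-\mu_{t,G}(A_t),\qquad\Delta_{t,G}=\frac{e_{t,G}^2}{T\,p_t(A_t)^2},\qquad S_{t,G}=S_{t-1,G}+\Delta_{t,G}.$$
> 5. With $\lambda_t(\pi)=\pi(A_t\mid x_t)/p_t(A_t)$, add $\langle\omega_t^2\Delta_t\rangle\,\lambda_t(\pi)$ to $W(\pi)$.
> 6. With $c_t(\pi)=\varepsilon^2/\big(4\,p_t(A_t)\,\pi(A_t\mid x_t)\big)$, multiply $v_G(\pi,F)$ by
> $$\exp\Big(c_t(\pi)\big[e_{t,G}^2-(y_{t,G}(A_t)-F(x_t,A_t))^2\big]\Big).$$
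>
> Return the estimators (1).

Steps 3 and 6 only learn the regression adjustment. They use the device of tilting expert weights by expert-specific learning rates (Gaillard, Stoltz and van Erven, 2014; van Erven and Koolen, 2016). A round with $K$ actions takes $O(Km|\Pi||\mathcal F|)$ operations.

**Theorem 3.1 (Guarantee for $\ell_r$ criteria).** *Suppose Assumption 2.3 holds and $1\le r<\infty$. Run Algorithm 1 with*
$$\omega_{t,G}=(S_{t-1,G}+\gamma^2)^{(r-1)/2}.$$
*Then, for every sequence of covariates and outcomes,*
$$\|R\|_r\le(1+\gamma)^2\,\frac{(1+r)^2}{4r}\,\mathrm{OPT}_r+12r\gamma.$$

### 3.2 Technical Overview

This overview ignores lower-order terms. The usual load-balancing analysis compares the design's weighted loss with that of a benchmark $\pi$, and then bounds each weight by its final value. It gives the ratio $r$.

We use the stronger property that the learner has no regret on the *linearized* loss:
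$$\sum_t\langle\omega_t^2\Delta_t\rangle\,\lambda_t(\pi)\lesssim\sum_t\langle\omega_t^2\Delta_t\rangle .$$
The likelihood ratio $\lambda_t(\pi)$ appears here in the numerator. It appears in the denominator of $\sum_t\Delta_{t,G}/\lambda_t(\pi)$, which estimates the benchmark's objective. Applying Cauchy–Schwarz across time, separately for each group, cancels it. If $\omega_{t,G}=\omega(S_{t,G})$ and $S=S_T$, the result is
$$\left\langle\frac{\big(\int_0^{S}\omega\big)^2}{V(\pi)}\right\rangle\lesssim\left\langle\int_0^{S}\omega^2\right\rangle .$$
A power function $\omega$ gives $\rho_r$. An exponential gives the constant $\frac14$ of the next section.

## 4 Efficient Estimation for the Worst-Served Groups

For $r=\infty$ we use weights $e^{S/\kappa}$. The right scale $\kappa$ is slightly above $\mathrm{OPT}_\infty/2$, which is unknown. Doubling a guess and discarding the past would lose a constant factor. We instead raise $\kappa$ in small steps and keep the variance estimates.

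> **Exponential weight rule.** Fix $\alpha\in(0,1)$, put $D=(e/\alpha)^{2/\alpha}$, and start with $\kappa=\gamma$. In round $t$, use $\omega_t=e^{S_{t-1}/\kappa}$. After the round, if $\|e^{S_t/\kappa}\|_2>D$, multiply $\kappa$ by $1+\alpha$ and reset $W$ to zero.

Let $\mathrm{top}_k(v)$ be the average of the $k$ largest coordinates of $v$.

**Theorem 4.1 (Guarantee for the worst-served groups).** *Suppose Assumption 2.3 holds. Run Algorithm 1 with the exponential weight rule. Then, for every sequence of covariates and outcomes and every $1\le k\le m$,*
$$\mathrm{top}_k(R)\le\frac{1+\alpha}{(1-\alpha)^2}\left(\frac14\ln\frac mk+\frac1\alpha\ln\frac e\alpha\right)e^{4\gamma}\,(\mathrm{OPT}_\infty+9\gamma).$$
*In particular, for large $m$ the choice $\alpha=(\ln m)^{-1/2}$ has competitive ratio $\frac14\ln m+O(\sqrt{\ln m}\,\ln\ln m)$ in $\ell_\infty$.*

Few groups pay the logarithmic factor. For fixed $\alpha$, the fraction of groups with risk above $s(\mathrm{OPT}_\infty+9\gamma)$ decays exponentially in $s$, uniformly in $m$.

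## 5 Matching Lower Bounds

**Theorem 5.1 (Lower bounds for all designs and estimators).** *In each part there is a problem with $\mathcal F=\{0\}$ and a finite class $\Pi$ with positive overlap for which the statement holds, whatever estimators are used.*

*(a) Let $1\le r<\infty$ and $0\le\rho<\rho_r$, and let $m$ be sufficiently large. With $m$ groups and $m$ actions, no design is $\rho$-competitive in $\ell_r$.*

*(b) Let $1\le k\le m$ and $0\le\rho<\frac14\ln\frac mk-\frac12$. With $m$ groups and $m$ actions, no design guarantees $\mathrm{top}_k(R)\le\rho\,\mathrm{OPT}_\infty+o(1)$.*

*(c) Let $K,m\ge2$ and $0\le\rho<\frac1{64}\min\{K,\lfloor\log_2m\rfloor\}$. With $m$ groups and at most $K$ actions, no design is $\rho$-competitive in $\ell_\infty$.*

In these instances the covariate reveals the magnitudes of all current outcomes, so there are no variances to learn. The difficulty is that the experimenter does not know which groups will keep accumulating variance. The benchmark in (a) and (b) is also simple: it fixes one priority per action and samples the available actions in proportion to their priorities.

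**Corollary 5.2 (The price of conflict).** *Consider the best achievable competitive ratio, in the worst case over problems with finite benchmark classes, bounded models and positive overlap as in Assumption 2.3.*

1. *In $\ell_r$ with $1\le r<\infty$, it equals $(1+r)^2/(4r)$.*
2. *In $\ell_\infty$ with $m$ groups, it equals $(\frac14+o(1))\ln m$ as $m\to\infty$.*
3. *In $\ell_\infty$ with $m\ge2$ groups and at most $K\ge2$ actions, it is $\Theta(\min\{K,\ln m\})$.*

## 6 Conclusion

When groups conflict and outcomes drift, sublinear Neyman regret is attainable for the average variance, but in general for no $\ell_r$ criterion with $r>1$. We determined the resulting price and gave designs that pay no more. Three questions remain open: the exact ratio for a fixed number of actions, the analogue for spectral criteria of the covariance matrix, and efficient implementation for large benchmark classes.

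## Appendix A: Upper Bounds

### A.1 Properties of Algorithm 1

Since $p_t(A_t)\ge\varepsilon$ and $|e_{t,G}|\le1$, we always have
$$0\le\Delta_{t,G}\le\frac1{\varepsilon^2T}\le\gamma^2,\qquad0<\lambda_t(\pi)\le\frac1\varepsilon,\qquad\sum_\pi q_t(\pi)\lambda_t(\pi)=1.\tag{2}$$
Fix $\pi\in\Pi$ and write
$$S=S_T,\qquad\lambda_t=\lambda_t(\pi),\qquad U_G=\sum_{t=1}^T\frac{\Delta_{t,G}}{\lambda_t}.$$
If $U_G=0$, then all $\Delta_{t,G}$ vanish. We read $0/0$ as $0$.

**Claim 1 (Risk bound).** *$R_G\le\mathbb E[S_G]$ for every $G$.*

*Proof.* Given the past, the $t$-th summand in (1) has mean $\sum_ay_{t,G}(a)$. Its conditional variance is at most the conditional mean of $e_{t,G}^2/p_t(A_t)^2=T\Delta_{t,G}$. The errors are martingale differences, so their variances add. ∎

**Claim 2 (Main inequality).** *Let $I$ be an interval of rounds with last round $t_1$. Suppose $W=0$ at the start of $I$, no reset occurs between rounds of $I$, and each $\omega_{t,G}$ is nondecreasing on $I$. Then, on every sample path,*
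$$\left\langle\frac{\big(\sum_{t\in I}\omega_t\Delta_t\big)^2}{U}\right\rangle\le(1+\gamma)\left\langle\sum_{t\in I}\omega_t^2\Delta_t\right\rangle+\gamma\,\langle\omega_{t_1}^2\rangle.$$

*Proof.* Put $u_t=\langle\omega_t^2\Delta_t\rangle$ and $g_t(\pi')=u_t\lambda_t(\pi')$. By (2), we have $0\le\eta_tg_t\le\gamma\le1$, and the mean of $g_t$ under $q_t$ is $u_t$.

Let $W_t=\sum_{s\in I,\,s\le t}g_s$, and define
$$\Phi(\eta,W)=\frac1\eta\ln\Big(\frac1{|\Pi|}\sum_{\pi'}e^{\eta W(\pi')}\Big).$$
Using $e^z\le1+z+z^2$ on $[0,1]$,
$$\Phi(\eta_t,W_t)-\Phi(\eta_t,W_{t-1})=\frac1{\eta_t}\ln\sum_{\pi'}q_t(\pi')e^{\eta_tg_t(\pi')}\le(1+\gamma)u_t.$$
By the power mean inequality, $\Phi$ is nondecreasing in $\eta$. The rates $\eta_t$ are nonincreasing on $I$. Telescoping therefore gives $\Phi(\eta_{t_1},W_{t_1})\le(1+\gamma)\sum_{t\in I}u_t$. Keeping only the term $\pi'=\pi$ in $\Phi$,
$$\sum_{t\in I}u_t\lambda_t\le(1+\gamma)\sum_{t\in I}u_t+\frac{\ln|\Pi|}{\eta_{t_1}}\le(1+\gamma)\sum_{t\in I}u_t+\gamma\langle\omega_{t_1}^2\rangle.\tag{3}$$

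For each group, Cauchy–Schwarz gives
$$\Big(\sum_{t\in I}\omega_{t,G}\Delta_{t,G}\Big)^2\le\Big(\sum_{t\in I}\frac{\Delta_{t,G}}{\lambda_t}\Big)\Big(\sum_{t\in I}\omega_{t,G}^2\Delta_{t,G}\lambda_t\Big)\le U_G\sum_{t\in I}\omega_{t,G}^2\Delta_{t,G}\lambda_t.$$
Divide by $U_G$, average over $G$, and apply (3). ∎

**Claim 3 (Comparison with the benchmark).** *There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le5\gamma$ such that $U_G\le(1+\gamma)V_G(\pi)+\zeta$ for all $G$.*

*Proof.* Fix $G$ and $t$. For a pair $(\pi',F)$, put
$$c=c_t(\pi')\le\tfrac14,\qquad d=F(x_t,A_t)-\mu_{t,G}(A_t),\qquad z=2c\,e_{t,G}\,d.$$
Since $|e_{t,G}|,|d|\le1$, we have $|z|\le\frac12$ and $z^2\le cd^2$. The multiplier in Step 6 is therefore
$$\exp(z-cd^2)\le\exp(z-z^2)\le1+z.$$
Step 3 ensures that $\sum_{\pi',F}v_G(\pi',F)\,z=0$. So the total weight never increases, and each final weight is at most $|\Pi||\mathcal F|$.

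Let $F_G$ attain the minimum in $V_G(\pi)$, and define
$$X_{t,G}=\frac{(y_{t,G}(A_t)-F_G(x_t,A_t))^2}{T\,p_t(A_t)\,\pi(A_t\mid x_t)}.$$
The logarithm of the final weight of $(\pi,F_G)$ equals $\frac{\varepsilon^2T}4\big(U_G-\sum_tX_{t,G}\big)$. Hence
$$U_G\le\sum_tX_{t,G}+4\gamma^2.$$

The conditional means of the $X_{t,G}$ are deterministic and sum to $V_G(\pi)$. With $b=\gamma\varepsilon^2T$ we have $0\le bX_{t,G}\le\gamma$, so
$$\mathbb E[e^{bX_{t,G}}\mid\text{past}]\le\exp\big(b(1+\gamma)\,\mathbb E[X_{t,G}\mid\text{past}]\big).$$
Thus $Z_G=\sum_tX_{t,G}-(1+\gamma)V_G(\pi)$ satisfies $\mathbb Ee^{bZ_G}\le1$. By Jensen's inequality,
$$\mathbb E\max_G(Z_G)_+\le\frac{\ln(m+1)}b\le\gamma.$$
Take $\zeta=4\gamma^2+\max_G(Z_G)_+$. ∎

### A.2 Proof of Theorem 3.1

Let $\pi$ attain $\mathrm{OPT}_r$. For $s\in[S_{t-1,G},S_{t,G}]$, inequality (2) gives $s\le S_{t-1,G}+\gamma^2\le s+\gamma^2$. Comparing sums with integrals, we obtain coordinatewise
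$$\sum_t\omega_t\Delta_t\ge\frac2{r+1}S^{(r+1)/2},\qquad\sum_t\omega_t^2\Delta_t\le\frac{(S+\gamma^2)^r}r,\qquad\omega_T^2\le(S+\gamma^2)^{r-1}.$$
Apply Claim 2 to all $T$ rounds. Since $s^r+r\gamma s^{r-1}\le(s+\gamma)^r$,
$$\left\langle\frac{S^{r+1}}U\right\rangle\le(1+\gamma)\rho_r\,\big\langle(S+2\gamma)^r\big\rangle\le(1+\gamma)\rho_r\,(M+2\gamma)^r,$$
where $M=\|S\|_r$.

Next write $S^r=(S^{r+1}/U)^{r/(r+1)}\,U^{r/(r+1)}$. Hölder's inequality gives
$$M^{r+1}\le\|U\|_r\,\langle S^{r+1}/U\rangle.$$
Combining the last two displays with Bernoulli's inequality,
$$(1+\gamma)\rho_r\|U\|_r\ge M\Big(\frac M{M+2\gamma}\Big)^r\ge M-2r\gamma.$$

By Claim 1 and convexity of the norm, $\|R\|_r\le\mathbb EM$. By Claim 3, $\mathbb E\|U\|_r\le(1+\gamma)\mathrm{OPT}_r+5\gamma$. The theorem follows because $(1+\gamma)\rho_r\le2r$. ∎

### A.3 Proof of Theorem 4.1

Let $\pi$ attain $\mathrm{OPT}_\infty$. A *phase* is a maximal interval of rounds with the same $\kappa$. It is *completed* if it ends with an increase of $\kappa$.

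**Claim 4 (The potential stays bounded).** *Initially, and just after each increase of $\kappa$, we have $\|e^{S_t/\kappa}\|_2\le\alpha D$. After every round, with $\kappa$ updated, we have $\|e^{S_t/\kappa}\|_2\le D$.*

*Proof.* We use induction on rounds. Initially the norm is $1\le\alpha D$. Since $\Delta_{t,G}/\kappa\le\gamma\le1$, one round multiplies the norm by at most $e$. So the norm is at most $eD$ when an increase is triggered. By Jensen's inequality, it is at most $(eD)^{1/(1+\alpha)}$ after the increase. This is at most $\alpha D$, because $D^\alpha=e^2\alpha^{-2}\ge e\,\alpha^{-(1+\alpha)}$. If no increase is triggered, the norm is at most $D$ by definition. ∎

**Claim 5 (The scale stays small).** *Let $B=e^{3\gamma}\|U\|_\infty/\big(2(1-\alpha)^2\big)$. Every completed phase has $\kappa\le B+2\gamma$.*

*Proof.* Let $z$ and $z'$ be the values of $e^{S_t/\kappa}$ at the start and end of the phase $I$, both computed with the $\kappa$ of that phase. Then $\|z\|_2\le\alpha D$ and $\|z'\|_2>D$. Hence $\|z'-z\|_2\ge(1-\alpha)\|z'\|_2$.

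For $t\in I$ and $s\in[S_{t-1,G},S_{t,G}]$, we have $e^{-\gamma}e^{s/\kappa}\le\omega_{t,G}\le e^{s/\kappa}$. Therefore
$$\sum_{t\in I}\omega_t\Delta_t\ge e^{-\gamma}\kappa\,(z'-z),\qquad\sum_{t\in I}\omega_t^2\Delta_t\le\frac\kappa2(z')^2,\qquad\omega_t\le z'.$$
Claim 2 now gives
$$e^{-2\gamma}\kappa^2(1-\alpha)^2\|z'\|_2^2\le\|U\|_\infty\Big(\frac{(1+\gamma)\kappa}2+\gamma\Big)\|z'\|_2^2.$$
Thus $\kappa^2\le B(\kappa+2\gamma)$, which implies $\kappa\le B+2\gamma$. ∎

The final value of $\kappa$ is either $\gamma$, or $1+\alpha$ times that of a completed phase. In both cases,
$$2\kappa\le\frac{1+\alpha}{(1-\alpha)^2}\,e^{3\gamma}\,(\|U\|_\infty+4\gamma).$$
Jensen's inequality and Claim 4 give $\frac km\exp(2\,\mathrm{top}_k(S)/\kappa)\le\langle e^{2S/\kappa}\rangle\le D^2$. Taking logarithms,
$$\mathrm{top}_k(S)\le2\kappa\Big(\frac14\ln\frac mk+\frac1\alpha\ln\frac e\alpha\Big).$$
The function $\mathrm{top}_k$ is monotone and convex, so Claim 1 gives $\mathrm{top}_k(R)\le\mathbb E\,\mathrm{top}_k(S)$. Claim 3 gives $\mathbb E\|U\|_\infty\le e^\gamma\,\mathrm{OPT}_\infty+5\gamma$. Combining these bounds proves the theorem. ∎

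## Appendix B: Lower Bounds

### B.1 Random Block Populations

We draw a population at random before the experiment and bound the average risk from below. This yields a fixed population on which the design does badly.

Split $T=PN$ rounds into $P$ consecutive periods of length $N$, where $P$ is fixed and $N\to\infty$. Period $i$ has a deterministic scale $w_i\in(0,1]$.

A hidden variable $\theta$, with finitely many values, determines a *layout* for each period. The layout of period $i$ consists of a set of $k_i$ available actions, where $k_i$ is deterministic, and an attachment of each group $G$ to at most one of these actions, denoted $a_i(G)$. The covariate is the current period and its layout.

Independently of $\theta$, draw $h_{i,a}\sim\mathrm{Beta}(\nu,\nu)$ independently for each period $i$ and action $a$, with $\nu=\sqrt N$. Given these, draw independent signs $\sigma_t(a)$, equal to $+1$ with probability $h_{i,a}$ when $t$ is in period $i$. Set
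$$y_{t,G}(a)=\tfrac12\sqrt{w_i}\;\sigma_t(a)\;\mathbf 1[a=a_i(G)].$$
Unattached groups have zero outcomes. With $\mathcal F=\{0\}$, a benchmark design that uses the distribution $\pi_i$ in period $i$ has
$$V_G(\pi)=\frac1{4P}\sum_{i:\;G\text{ attached}}\frac{w_i}{\pi_i(a_i(G))},\tag{4}$$
whatever the signs are.

**Claim 6 (Risk of a hidden group).** *Let $G^*$ be a group determined by $\theta$, and let $J$ be a fixed set of periods. Suppose that for each $i\in J$ the group $G^*$ is attached, and that $a_i(G^*)$ is uniform on the available actions given the layouts up to and including period $i$. Then, for any designs and estimators, the risk averaged over the population satisfies*
$$\liminf_{N\to\infty}\mathbb E[R_{G^*}]\ge\frac1{4P}\sum_{i\in J}w_i(k_i-1).$$

*Proof.* Reveal $\sigma_t(A_t)$ after every round, and reveal $\theta$ at the end. This can only help the experimenter.

For $i\in J$, let $n_i$ count the rounds of period $i$ with $A_t=a_i(G^*)$. The history through period $i$ depends on $\theta$ only through the layouts so far. Hence $\mathbb En_i=N/k_i$.

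Let $\mathcal H$ be all the information available at the end. The assignment probabilities depend only on what was observed. So, given $\mathcal H$, the blocks $(i,a)$ are independent, each $h_{i,a}$ has its usual Beta posterior, and the unobserved signs in a block are i.i.d. given $h_{i,a}$.

If $h$ is Beta with parameter sum $c$, the number of successes in $n$ trials with success probability $h$ has variance $\mathbb E[h(1-h)]\,n(n+c)/c$. Apply this to the block $(i,a_i(G^*))$, with $n=N-n_i$ and $c=n_i+2\nu$. Write $\xi_i=4h(1-h)$ for this block, and $N'=N+2\nu$. No estimator has mean squared error below the expected posterior variance, so
$$\mathbb E[R_{G^*}]\ge\frac1T\,\mathbb E\,\mathrm{Var}(T\tau_{G^*}\mid\mathcal H)\ge\frac{N'}{4T}\sum_{i\in J}w_i\,\mathbb E\Big[\xi_i\Big(\frac{N'}{n_i+2\nu}-1\Big)\Big].$$

We have $0\le\xi_i\le1$ and $\mathbb E\xi_i=2\nu/(2\nu+1)\to1$. By Cauchy–Schwarz,
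$$\mathbb E\Big[\frac{N'\xi_i}{n_i+2\nu}\Big]\ge\frac{N'\,(\mathbb E\sqrt{\xi_i})^2}{\mathbb En_i+2\nu}\ge\frac{N'\,(\mathbb E\xi_i)^2}{N/k_i+2\nu}\longrightarrow k_i.$$
Since $N'/T\to1/P$, the claim follows. ∎

### B.2 Proof of Theorem 5.1(a) and (b)

Let $\beta=\frac12(1+\frac1r)$ in part (a), and $\beta=\frac12$ in part (b).

**The population.** Label both the groups and the actions by $1,\dots,m$, and let $\theta$ be a uniformly random permutation. There are $P=m$ periods, labelled $n=m,m-1,\dots,1$ in order of occurrence. In period $n$:

- the available set is the unordered set $\{\theta(1),\dots,\theta(n)\}$;
- each group is attached to the action with its own label, if that action is available;
- the scale is $w_n=n^{-1-2\beta}$.

For $j\le n$, the label $\theta(j)$ is uniform on the available set given the layouts so far. Claim 6 with $G^*=\theta(j)$ gives
$$\liminf_{N\to\infty}\mathbb E[R_{\theta(j)}]\ge\frac{L_j}{4m},\qquad L_j:=\sum_{n=j}^m(n-1)\,n^{-1-2\beta}.$$

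**The benchmark.** Let $\pi_\theta$ give action $\theta(j)$ the priority $j^\beta-(j-1)^\beta$, and sample the available actions in proportion to their priorities. Let $\Pi$ contain $\pi_\theta$ for every permutation. This class has positive overlap. In period $n$ the available priorities sum to $n^\beta$, so (4) gives
$$V_{\theta(j)}(\pi_\theta)\le\frac{Q_j}{4m},\qquad Q_j:=\frac{\sum_{n\ge j}n^{-1-\beta}}{j^\beta-(j-1)^\beta}.$$

**Part (a).** The norm is symmetric, monotone and convex. So $\liminf\mathbb E\|R\|_r\ge\|L\|_r/(4m)$, while every population has $\mathrm{OPT}_r\le\|Q\|_r/(4m)$. Hence no design is $\rho$-competitive for $\rho<\|L\|_r/\|Q\|_r$.

Since $2\beta=1+1/r$,
$$L_j\ge\Big(1-\frac1j\Big)\,r\,\big(j^{-1/r}-m^{-1/r}\big).$$
The right side is $(1-o(1))\,r\,j^{-1/r}$ uniformly over $\ln m\le j\le m/\ln m$. Therefore
$$\sum_{j\le m}L_j^r\ge(1-o(1))\,r^r\ln m.$$
The numbers $Q_j$ do not depend on $m$, and $Q_j\sim\beta^{-2}j^{-1/r}$ as $j\to\infty$. Therefore
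$$\sum_{j\le m}Q_j^r=(1+o(1))\,\beta^{-2r}\ln m.$$
It follows that $\liminf_{m\to\infty}\|L\|_r/\|Q\|_r\ge r\beta^2=\rho_r$.

**Part (b).** Here $\beta=\frac12$. For $j\le k$,
$$L_j\ge\sum_{n=k}^m\Big(\frac1n-\frac1{n^2}\Big)\ge\ln\frac mk-2.$$
Hence $\liminf\mathbb E\,\mathrm{top}_k(R)\ge\big(\ln\frac mk-2\big)/(4m)$. By concavity of $\sqrt s$ and convexity of $s^{-3/2}$,
$$Q_j=\big(\sqrt j+\sqrt{j-1}\big)\sum_{n\ge j}n^{-3/2}\le2\sqrt{j-\tfrac12}\int_{j-1/2}^\infty s^{-3/2}\,ds=4.$$
So every population has $\mathrm{OPT}_\infty\le1/m$, and (b) follows. ∎

**Remark B.1 (Ordinary group ATEs).** Let every round offer one candidate from each of $m$ disjoint groups, with one candidate to be enrolled in treatment or control. Set all control outcomes to zero. Use the outcomes above under treatment, with zero in place of unavailable actions. Then $\tau_G$ is exactly the ATE of group $G$.

The added actions reveal nothing. The proof of Claim 6 uses only $\mathbb En_i\le N/k_i$, which still holds. Mixing the benchmark designs with the uniform distribution at an arbitrarily small weight restores overlap. So parts (a) and (b) also hold for this two-arm trial.

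### B.3 Proof of Theorem 5.1(c)

Put
$$\ell=\lfloor\log_2m\rfloor,\qquad d=\min\{\lfloor\log_2K\rfloor,\lceil\ell/2\rceil\},\qquad K'=2^d,\qquad P=\ell-d+1.$$
Then $2\le K'\le K$ and $\min\{K',P\}\ge\frac12\min\{K,\ell\}$.

**The population.** Identify $2^\ell$ of the groups with the binary strings of length $\ell$, and leave any others unattached. The actions are the strings of length $d$, and all are always available. Let $\theta$ be a uniformly random string of length $\ell$.

The periods are $i=0,\dots,P-1$, each with $w_i=1$. In period $i$, a group is attached if and only if its first $i$ bits agree with $\theta$. Its action is then its substring in positions $i+1,\dots,i+d$.

The layouts through period $i$ depend only on the first $i$ bits of $\theta$. Claim 6 with $G^*=\theta$ therefore gives
$$\liminf_{N\to\infty}\mathbb E\|R\|_\infty\ge\frac{P(K'-1)}{4P}.$$

**The benchmark.** In period $i$, classify the actions by the length $j$ of their longest common prefix with $a_i(\theta)$. For $j<d$, class $j$ has $K'2^{-j-1}$ actions. Let $\pi_\theta$ spread mass $2^{-j/2}/8$ uniformly over this class. These masses sum to less than $\frac12$, and the remainder goes to $a_i(\theta)$. Let $\Pi$ contain every $\pi_\theta$.

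The inverse probability of an action is $4K'2^{-j/2}$ in class $j<d$, and at most $2$ in class $d$. Suppose a group's longest common prefix with $\theta$ has length $c$. The group is attached in periods $i\le c$, to an action of class $\min\{c-i,d\}$. So it meets each class $j<d$ at most once. By (4),
$$4P\cdot\mathrm{OPT}_\infty\le2P+4K'\sum_{j\ge0}2^{-j/2}\le2P+14K'.$$
Every competitive ratio is therefore at least
$$\frac{P(K'-1)}{2P+14K'}\ge\frac{\min\{K',P\}}{32}\ge\frac{\min\{K,\ell\}}{64}.\qquad∎$$

### B.4 Proof of Corollary 5.2

Item 1 follows from Theorems 3.1 and 5.1(a). Item 2 follows from Theorems 4.1 and 5.1(b) with $k=1$.

For item 3, Theorem 5.1(c) gives the lower bound. Theorem 4.1 with $\alpha=\frac12$ gives the ratio $O(\ln m)$. To obtain the ratio $K$, run Algorithm 1 with the uniform design $\pi_0$ as its only benchmark design. Then $\lambda_t=1$ and $S=U$, so Claims 1 and 3 give $R_G\le V_G(\pi_0)+o(1)$. Finally, $V_G(\pi_0)\le K\,V_G(\pi)$ for every design $\pi$, because $1/\pi_0\le K\le K/\pi$. ∎
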